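# Quantifying Differential Privacy under Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuously collected data are correlated over time and across users, and these correlations weaken Differential Privacy (DP). Cao, Yoshikawa, Xiao and Xiong quantified the loss when each user follows a separate Markov chain, and left richer temporal models and user-user correlations open. In this paper, we drop the Markov assumption. We measure a joint distribution only by its *total influence* $\lambda$, which bounds how far changing one known entry moves the marginals of all unknown entries together. First, for $m$ users and one $\epsilon$-DP release per time point, we show that the worst-case leakage over all horizons is governed by
$$-\log\Big(1-\tbinom{m+\lambda}{m}(1-e^{-\epsilon})\Big).$$
The formula is exact for one user. For every $m$, its coefficient is correct within a factor $\lambda+2$, and within $1+o(1)$ as $\epsilon\to0$, uniformly in $m$. Second, we show that ordinary Laplace counts can have unbounded leakage under arbitrarily weak correlations and arbitrarily small budgets, once there are enough users. Third, for unrestricted event-level DP mechanisms on $N$ entries, we show that the largest safe budget is $N^{-\lambda/(1+\lambda)}$ up to a logarithmic factor.

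## I. Introduction

Services that monitor traffic, disease or web activity publish statistics about the same people again and again. A common way to protect them is to make each release $\epsilon$-DP [2], [3]. An entry, however, also leaves traces in the entries correlated with it, and an adversary can collect these traces from many releases.

Cao et al. [1] called the resulting loss *temporal privacy leakage*. For Markov chains they showed that it can accumulate, and that a small enough budget often keeps it bounded forever. Their recursion relies on the Markov property and treats one user at a time. They named more sophisticated temporal models, and their combination with correlations between users, as future work. The following example shows that even a simple model calls for new tools.

**Example 1.** A user has an unknown preference vector over locations, and her locations at times $1,\dots,T$ are independent draws from it. The vector has a Dirichlet distribution whose parameters sum to $T$, with parameter $1$ for a clinic. Learning that she was at the clinic at $k$ other times multiplies the odds that she is there now by $k+1$.

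The standard approach [6], [7] charges $\epsilon$ for each entry of a protected group and treats the other $k$ entries as disclosed. Its bound is at least $\min_k\{(T-k)\epsilon+\log(k+1)\}$, which diverges with $T$.

On the other hand, changing one known location moves the law of each unknown location by at most $1/(T+1)$ in total variation. These shifts sum to less than $1$. From this fact alone, Theorem 1 shows that $0.1$-DP releases leak less than $0.22$ for every $T$.

This raises three questions:

- How large can the leakage be when we know only the total strength of the correlations? (Section III)
- How can we calculate it without a recursion along the timeline? (Section IV)
- Which privacy budgets are safe, and are they optimal? (Sections V and VI)

### A. Contributions

First, we identify $K_m=\binom{m+\lambda}{m}\sim m^\lambda/\Gamma(1+\lambda)$ as the factor by which correlation amplifies the budget of per-step releases. Our upper bounds do not depend on the horizon, the domain size, the smallest probability or any graph structure.

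Second, we construct priors that attain this factor. Thus a weakly correlated stream can be published forever, but the budget must shrink polynomially with the number of users. For $\lambda>1$, even dividing the budget by the number of users is insufficient. A variant of the construction defeats Laplace counts, the running example of [1].

Finally, we treat mechanisms that combine data from different time points, as continual counters do [3]. Their safe budget has the exponent $\lambda/(1+\lambda)$, between the exponent $0$ of independent data and the exponent $1$ of group privacy.

## II. Preliminaries

### A. Differential Privacy

There are $m$ users, $T$ time points and a finite value domain. The data form a table $x=(x^1,\dots,x^T)$ with $N=mT$ *entries*, where $x^t$ is the database at time $t$. We write $\Pr(r\mid x)$ for the probability or density of the whole output $r$, and discard outputs that never occur.

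A positive function $F$ is *$g$-smooth* if $F(x)\le(1+g)F(y)$ whenever $x$ and $y$ differ in one entry. Throughout, $\gamma=e^\epsilon-1$.

**Definition 1 (Event-level and per-step DP).** A mechanism is *event-level $\epsilon$-DP* if $x\mapsto\Pr(r\mid x)$ is $\gamma$-smooth for every $r$. It is *per-step $\epsilon$-DP* if
$$\Pr(r\mid x)=\prod_t\Pr(r^t\mid x^t,r^1,\dots,r^{t-1})$$
and the $t$-th factor is $\gamma$-smooth in $x^t$.

Per-step mechanisms are those of [1], except that we let each release depend on earlier outputs.

### B. Privacy Leakage

The adversary has a prior $\mu$ on tables. We call $\mu$ *positive* if every table has nonzero probability.

A *pinning* $\sigma$ is an assignment of nonzero probability to some of the entries. The other entries are *free*. We write $\mathbb E^\sigma$ for expectation given $\sigma$, and $\mu_j^\sigma$ for the conditional law of entry $j$. Two pinnings are *neighbors* if they assign the same entries and differ in exactly one. That entry is the adversary's target, and the other pinned entries are background knowledge.

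**Definition 2 (Temporal Privacy Leakage).**
$$\mathit{TPL}(\mu,\mathcal M)=\sup_{r}\ \max_{\sigma,\sigma'\text{ neighbors}}\ \log\frac{\mathbb E^{\sigma}\Pr(r\mid x)}{\mathbb E^{\sigma'}\Pr(r\mid x)} .$$

This is the leakage of [1], extended to arbitrary background knowledge as in Bayesian DP [5].

### C. Problem Setting

The publisher knows only a bound on the strength of the correlations, and wants $\mathit{TPL}\le\alpha$ for every prior that meets the bound. An adversary who knows the data of all other users, as in [1], corresponds to $m=1$.

## III. Analyzing Privacy Leakage

### A. Adversary with Knowledge of Arbitrary Correlations

**Definition 3 (Total Influence).**
$$\mathrm{Inf}(\mu)=\max_{\sigma,\sigma'\text{ neighbors}}\ \sum_{j\text{ free}}\Delta_j,\qquad \Delta_j=d_{TV}\big(\mu_j^\sigma,\mu_j^{\sigma'}\big).$$

This quantity comes from the theory of spectral independence, where it has been bounded for many Markov random fields [11], [12]. It is $0$ for independent data and $k-1$ for $k$ identical copies of a random value.

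### B. Worst-Case Temporal Privacy Leakage

Fix $\lambda>0$. Let $\alpha^*(m,\lambda,\epsilon)$ be the supremum of $\mathit{TPL}(\mu,\mathcal M)$ over all horizons, finite domains, positive priors with $\mathrm{Inf}(\mu)\le\lambda$, and per-step $\epsilon$-DP mechanisms. Define
$$K_u=\binom{u+\lambda}{u}=\prod_{i=1}^u\Big(1+\frac\lambda i\Big),\qquad \Phi(K,\epsilon)=-\log\big(1-K(1-e^{-\epsilon})\big),$$
with $\Phi=\infty$ when $K(1-e^{-\epsilon})\ge1$. When $K\epsilon$ is small, $\Phi(K,\epsilon)\approx K\epsilon$.

**Theorem 1 (Per-step release).** Let $\lambda,\epsilon>0$.

(a) For one user, $\alpha^*(1,\lambda,\epsilon)=\Phi(1+\lambda,\epsilon)$. The upper bound also holds for priors that are not positive.

(b) For every $m$,
$$\Phi(K_m,\epsilon)\ \le\ \alpha^*(m,\lambda,\epsilon)\ \le\ \Phi\big((\lambda+2)K_m,\epsilon\big).$$

(c) For every $\eta>0$ there is $\epsilon_0=\epsilon_0(\lambda,\eta)>0$ such that $\alpha^*(m,\lambda,\epsilon)\le\Phi((1+\eta)K_m,\epsilon)$ for all $m$ and all $\epsilon\le\epsilon_0$.

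We prove the upper bounds in Section IV and the lower bound in Section VI. There we also prove that the number of users matters for the most standard mechanism.

**Theorem 2 (Laplace counts).** Let $\lambda,\epsilon>0$ and let $m$ be sufficiently large in terms of them. There is $C=C(m,\lambda,\epsilon)$ such that, for every $T\ge2$, some positive prior with $\mathrm{Inf}(\mu)\le\lambda$ and some set of values $A$ have the following property. Releasing at each time the number of users with a value in $A$, plus independent $Lap(1/\epsilon)$ noise, gives $\mathit{TPL}\ge\log T-C$.

### C. Discussion

First, the function $\Phi$ already appears in [1]. In one special case, Theorem 5 of that paper gives the supremum $\log\frac{(1-q)e^\epsilon}{1-qe^\epsilon}$ for the backward or forward leakage of a chain. This equals $\Phi(\frac1{1-q},\epsilon)$. Theorem 1 shows that the same function describes the worst case over general correlations.

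Second, we note the limits of our results. They concern the worst prior of a given influence, and a particular prior may leak less. The lower bounds use large value domains. For $m\ge2$ we assume positivity, and we do not prove that the lower bound in (b) is an equality at every fixed $\epsilon$.

## IV. Calculating Temporal Privacy Leakage

We raise the budgets of all releases together, starting from zero, and follow the worst adversary. The main device is to allow a larger budget at time points with fewer free entries. In this section $\mathrm{Inf}(\mu)\le\lambda$, and $\mu$ is positive unless $m=1$.

### A. Problem Formulation

A *profile* is a sequence $\gamma_1\ge\dots\ge\gamma_m\ge0$. For a set $U$ of free entries, let $U_t$ be its part at time $t$. A function of the free entries is *admissible* if it is a positive multiple of $\prod_{t:U_t\ne\emptyset}F_t(x_{U_t})$, where $F_t$ is $\gamma_{|U_t|}$-smooth. Define
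$$R=\min\frac{\mathbb E^{\sigma'}F}{\mathbb E^{\sigma}F},\qquad \beta=1-R, \tag{1}$$
where the minimum is over neighbors $\sigma,\sigma'$ and admissible $F$. Then $0\le\beta<1$. Moreover, $\beta$ is nondecreasing in the profile and vanishes at the zero profile.

**Lemma 1.** If some profile has $\gamma_m\ge\gamma$ and $\gamma+\beta\le K\gamma$, then every per-step $\epsilon$-DP mechanism has $\mathit{TPL}\le\Phi(K,\epsilon)$.

*Proof.* Substituting $\sigma$ into $\Pr(r\mid x)$ gives an admissible $F$. Substituting a neighbor $\sigma'$ gives a function that is at least $e^{-\epsilon}F$. Hence
$$e^{-\mathit{TPL}}\ge e^{-\epsilon}(1-\beta)=1-e^{-\epsilon}(\gamma+\beta)\ge1-K(1-e^{-\epsilon}).\qquad∎$$

The next lemma replaces the recursion of [1].

**Lemma 2 (Growth of leakage).** Let $(\gamma_u(s))_{s\ge0}$ be a continuously differentiable path of profiles with $\gamma_u'\ge0$. Assume that $\gamma_{u-1}>\gamma_u$ whenever $s>0$, $u\ge2$ and $\gamma_u'>0$. Then $\beta(s)$ is Lipschitz on bounded intervals, and $\beta'\le\lambda\max_uG_u$ almost everywhere, where
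$$G_1=\gamma_1',\qquad G_u=\frac{\gamma_u'}{u}\cdot\frac{\gamma_{u-1}+\beta}{\gamma_{u-1}-\gamma_u}+\gamma_u'\min\{1,\gamma_{u-1}+\beta\}\quad(u\ge2).$$
Here $G_u=0$ if $\gamma_u'=0$.

*Proof.* See Appendix A. ∎

### B. Quantification for Every Budget

Write $\kappa_u=K_u-1$ and $c_\lambda=(1+\lambda)^3/\lambda$.

**Lemma 3.** Along the path $\gamma_u(s)=s/\kappa_u$,
$$\beta(s)\le s\cdot\min\{\lambda+2,\ 1+c_\lambda s\}.$$
If $m=1$, then $\beta(s)\le s$.

*Proof.* Since $\kappa_1=\lambda$, we have $\lambda G_1=1$. This settles $m=1$.

In general, fix $s_1>0$ and a number $\omega$ that bounds $\min\{1,\gamma_1+\beta\}$ on $[0,s_1]$. Put $M=1+(1+\lambda)\omega$. We have $u(\kappa_u-\kappa_{u-1})=\lambda K_{u-1}$. Also $\lambda/\kappa_u\le(1+\lambda)/K_u\le(1+\lambda)/K_{u-1}$, because $K_u\ge1+\lambda$. So for $u\ge2$,
$$\lambda G_u\le\frac{1+\kappa_{u-1}\beta/s}{K_{u-1}}+\frac{\lambda\omega}{\kappa_u}\le M+\frac{\kappa_{u-1}}{K_{u-1}}\Big(\frac\beta s-M\Big).$$

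Let $y=\max\{\beta-Ms,0\}$ and $p=\kappa_m/K_m<1$. Lemma 2 gives $y'\le py/s$ almost everywhere, so $y/s^p$ is nonincreasing. It tends to $0$ as $s\to0$, because $y=O(s)$. Therefore $\beta\le Ms$ on $[0,s_1]$.

The choice $\omega=1$ gives $\beta\le(\lambda+2)s$. This bound permits the choice $\omega=(1/\lambda+\lambda+2)s_1$, which gives $M=1+c_\lambda s_1$. ∎

*Proof of the upper bounds in Theorem 1(a) and (b).* Take $s=\kappa_m\gamma$ in Lemma 3, so that $\gamma_m=\gamma$. Then $\gamma+\beta\le(\lambda+2)K_m\gamma$. If $m=1$, then $\gamma+\beta\le(1+\lambda)\gamma$. Apply Lemma 1. ∎

### C. The Sharp Coefficient

The loss in Lemma 3 comes from the large values of $\gamma_u$ at small $u$. We remove it by switching to a path on which all $\gamma_u$ stay small.

*Proof of Theorem 1(c).* Fix $\delta\in(0,1/2)$. Since $K_u/u^\lambda$ has a positive limit, we can fix an integer $k\ge\delta^{-3}$ such that
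$$K_k(m/k)^\lambda\le(1+\delta)K_m\quad\text{for all }m\ge k.$$
If $m\le k$, Lemma 3 at $s=\kappa_m\gamma$ gives $\gamma+\beta\le K_m\gamma(1+c_\lambda\kappa_k\gamma)$, which suffices for small $\epsilon$.

Let $m>k$. Put $g=\gamma/(1-\delta)$ and use the path
$$\gamma_u(s)=g\Pr\big(\mathrm{Bin}(u,e^{-s})\le k\big).$$
At $s=0$ it lies below the profile $\kappa_kg/\kappa_u$. Lemma 3 therefore gives $g+\beta(0)\le gK_k(1+c_\lambda\kappa_kg)$.

For $u\le k$ the path is constant. For $u>k$, differentiation gives
$$\gamma_u'=u(\gamma_{u-1}-\gamma_u)=g(k+1)\Pr\big(\mathrm{Bin}(u,e^{-s})=k+1\big).$$
Lemma 2 now yields
$$\beta'\le\lambda\big(1+g(k+1)\big)(g+\beta). \tag{2}$$

Stop at $s^*=\log\frac{m}{(1-\delta)k}$. The variable $\mathrm{Bin}(m,e^{-s^*})$ has mean $(1-\delta)k$ and variance at most $k$. By Chebyshev's inequality it exceeds $k$ with probability at most $\delta$, so $\gamma_m(s^*)\ge\gamma$. Integrating (2),
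$$\frac{\gamma+\beta(s^*)}{K_m\gamma}\le\frac{1+\delta}{(1-\delta)^{1+\lambda}}\,(1+c_\lambda\kappa_kg)\,e^{\lambda g(k+1)s^*}.$$

We may assume $K_m(1-e^{-\epsilon})<1$, since otherwise the claimed bound is infinite. Then $s^*=O(\log(1/\epsilon))$, so the last two factors tend to $1$ as $\epsilon\to0$, uniformly in $m$. Choose $\delta$ small, then $\epsilon_0$ small, and apply Lemma 1. ∎

## V. Bounding Temporal Privacy Leakage

**Budgets for per-step mechanisms.** The inequality $\Phi(K,\epsilon)\le\alpha$ is equivalent to $K(1-e^{-\epsilon})\le1-e^{-\alpha}$. Theorem 1 thus gives an allocation rule that needs no knowledge of $T$.

**Corollary 1.** Let $K=1+\lambda$ if $m=1$, and $K=(\lambda+2)K_m$ otherwise. The budget
$$\epsilon=-\log\Big(1-\frac{1-e^{-\alpha}}{K}\Big)$$
guarantees $\alpha^*(m,\lambda,\epsilon)\le\alpha$. For $m=1$ no larger budget does. For fixed $\alpha,\lambda$ and $m\to\infty$, the supremum of the budgets with this guarantee is
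$$(1+o(1))\,(1-e^{-\alpha})\,\Gamma(1+\lambda)\,m^{-\lambda}.$$

**Budgets for unrestricted mechanisms.** If a mechanism combines data from different times, the horizon matters even for one user.

**Theorem 3 (Event-level release).** Let $\lambda>0$.

(a) Let $\mu$ be a positive prior on $N$ entries with $\mathrm{Inf}(\mu)\le\lambda$, and let $k=\lceil N^{\lambda/(1+\lambda)}\rceil$. Every event-level $\epsilon$-DP mechanism has $\mathit{TPL}\le k\epsilon+\Phi(k,\epsilon)$.

(b) For every $\alpha>0$ there is $C=C(\lambda,\alpha)$ such that the following holds for all large $N$. For one user and $N$ time points, there are a positive prior with $\mathrm{Inf}(\mu)\le\lambda$ and an online event-level $\epsilon$-DP mechanism with
$$\epsilon\le C(N/\log N)^{-\lambda/(1+\lambda)}\qquad\text{and}\qquad\mathit{TPL}>\alpha.$$

*Proof of (a).* We reveal entries in random order and pay for the last $k$ by group privacy. Fix an output and let $F(x)=\Pr(r\mid x)$. If $\sigma$ has $u\le k$ free entries, let $\phi(\sigma)$ be the minimum of $\log F$ over its completions. If $u>k$, let
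$$\phi(\sigma)=\frac1u\sum_{j\text{ free}}\log\sum_c\mu_j^\sigma(c)\,e^{\phi(\sigma,x_j=c)}.$$
Smoothness for $u\le k$, and induction for $u>k$, give
$$\phi(\sigma)\le\log\mathbb E^\sigma F\le\phi(\sigma)+k\epsilon. \tag{3}$$

Let $a_u$ be the maximum of $\phi(\sigma)-\phi(\sigma')$ over neighbors with $u$ free entries. Then $a_u\le\epsilon$ for $u\le k$. For $u>k$, write $a=a_{u-1}$. As $c$ varies, the numbers $e^{\phi(\sigma',x_j=c)}$ lie within a factor $e^a$ of each other. Hence
$$\sum_c\mu^\sigma_j(c)e^{\phi(\sigma,x_j=c)}\le e^a\sum_c\mu^\sigma_j(c)e^{\phi(\sigma',x_j=c)}\le e^a\big(1+\Delta_j(e^a-1)\big)\sum_c\mu^{\sigma'}_j(c)e^{\phi(\sigma',x_j=c)}.$$
Take logarithms and average over $j$. By concavity, $e^{a_u}\le e^a\big(1+\frac\lambda u(e^a-1)\big)$. Using $1/(1+y)\ge1-y$, we obtain
$$1-e^{-a_u}\le(1+\lambda/u)(1-e^{-a_{u-1}}).$$
Since $\prod_{k<u\le N}(1+\lambda/u)\le(N/k)^\lambda\le k$, every $a_u$ is at most $\Phi(k,\epsilon)$. Together with (3), this proves (a). ∎

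Part (b) is proved in the next section. Table I collects the budgets.

**Table I: Largest safe budget, for fixed $\alpha$ and $\lambda$.**

| Mechanisms | Budget |
|---|---|
| per-step, one user | $-\log\big(1-\frac{1-e^{-\alpha}}{1+\lambda}\big)$ |
| per-step, $m\to\infty$ users | $(1+o(1))(1-e^{-\alpha})\Gamma(1+\lambda)\,m^{-\lambda}$ |
| event-level, $N$ entries | $\tilde\Theta(N^{-\lambda/(1+\lambda)})$ |

## VI. Worst-Case Evaluation

We now construct the priors behind all our lower bounds. At each time, with a probability set by a hidden rate $z$, the values of a random set of users sum to zero modulo $Q$. One such event is evidence about $z$, and hence about all other time points.

A planted sum affects the marginal of an entry only when its other terms are known. An adversary who knows enough entries to see many nearly complete sums also sees enough complete ones to estimate $z$. One more event then tells that adversary little, and this keeps the total influence bounded.

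### A. The Setting of Correlations

Let $w$ be a distribution on subsets $B\subseteq[m]$, where $w_B>0$ depends only on $|B|$. Let $e_u$ be the probability that $B$ misses a given set of size $u$, and put $K=1/e_m=1/w_\emptyset$. Call $w$ *$\theta$-regular* if
$$u(e_{u-1}-e_u)\le\theta e_u\qquad(1\le u\le m). \tag{4}$$

The main example is the *Pólya law* $w^\theta$. Draw $p$ with density $\theta(1-p)^{\theta-1}$ on $(0,1)$, and leave each user out of $B$ independently with probability $p$. Then $e_u=\mathbb Ep^u=1/\binom{u+\theta}{u}$. Thus (4) holds with equality and $K=\binom{m+\theta}{m}$.

Take the value domain $\mathbb Z_Q$ and a number $z_0\in(0,1/2]$. Define the positive prior
$$\mu(x)\propto\int_0^{z_0}(z_0-z)\prod_{t=1}^T\rho_z(x^t)\,dz,\qquad \rho_z(y)=1-z+zQ\sum_{B\ne\emptyset}w_B\,\mathbf 1\Big[\sum_{i\in B}y_i=0\Big]. \tag{5}$$

**Lemma 4.** If $w$ is $\theta$-regular, then $\limsup_{Q\to\infty}\mathrm{Inf}(\mu)\le\theta\frac{1+z_0}{1-z_0}$ for fixed $m,T,w,z_0$.

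*Proof.* See Appendix B. ∎

Run the same mechanism independently at each time. Consider the output $r$ that repeats one value, whose likelihood at a single time is $P(y)$. With expectations over a uniform $y\in\mathbb Z_Q^m$, put
$$v_Q=1-K\sum_{B\neq\emptyset}w_B\left(\frac{\mathbb E[P\mid\sum_{i\in B}y_i=0]}{\mathbb EP}-1\right). \tag{6}$$
Let $\sigma$ and $\sigma'$ pin only the first database, to $(0,1,\dots,1)$ and $(1,1,\dots,1)$ respectively.

**Lemma 5.** Let $T\ge2$, and suppose that $v_Q\to v$ as $Q\to\infty$ along some sequence. Then
$$\frac{P(\sigma')}{P(\sigma)}\cdot\frac{\mathbb E^\sigma\Pr(r\mid x)}{\mathbb E^{\sigma'}\Pr(r\mid x)}$$
has a limit $L_T$ along that sequence. If $v>0$, then $L_T\to1/v$ as $T\to\infty$. If $v\le0$, then $L_T\ge z_0(T-1)/(6K)$.

*Proof.* By (5) and (6), $\mathbb E\rho_z=1-z/K$ and $\mathbb E[\rho_zP]=(1-zv_Q/K)\,\mathbb EP$. For $Q>m$ we have $\rho_z(\sigma')=1-z$ and $\rho_z(\sigma)=1-z+zQw_{\{1\}}$. Summing out times $2,\dots,T$ and letting $Q\to\infty$ gives $L_T=h(v)/h(1)$, where
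$$h(v)=\frac{\int_0^{z_0}z\,(z_0-z)(1-zv/K)^{T-1}dz}{\int_0^{z_0}(1-z)(z_0-z)(1-zv/K)^{T-1}dz}.$$
If $v>0$, rescaling $z$ by $T$ and dominated convergence give $Th(v)\to K/v$. This proves the first claim.

For the second, note that $h(v)$ is the mean of $z/(1-z)$ under the density proportional to the integrand of the denominator. If $v\le0$, the factor $(1-zv/K)^{T-1}$ is nondecreasing in $z$, so $h(v)\ge h(0)\ge z_0/3$. At $v=1$, the density is a nonincreasing function times the exponential density of rate $(T-1)/K$. Since $z/(1-z)\le2z$, this gives $h(1)\le2K/(T-1)$. ∎

### B. Leakage of Randomized Response

Consider the bit "some nonempty set of users sums to zero". Report it truthfully with probability $e^\epsilon/(1+e^\epsilon)$, and let $P$ be the likelihood of "yes". A uniform database has this bit set with probability at most $2^m/Q$. Hence
$$v=1-(K-1)\gamma,\qquad P(\sigma)/P(\sigma')=e^\epsilon. \tag{7}$$

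*Proof of the lower bound in Theorem 1.* Fix $\theta\in(0,\lambda)$, take $w=w^\theta$, and choose $z_0$ with $\theta\frac{1+z_0}{1-z_0}<\lambda$. By Lemma 4, for each $T$ we have $\mathrm{Inf}(\mu)\le\lambda$ once $Q$ is large. Let $Q\to\infty$ and then $T\to\infty$ in Lemma 5. If $v>0$, we get $\alpha^*\ge\epsilon-\log v=\Phi(K,\epsilon)$. If $v\le0$, we get $\alpha^*=\infty$. Finally let $\theta\uparrow\lambda$, so that $K\uparrow K_m$. ∎

*Proof of Theorem 3(b).* Put $z_0=1/\log N$ and $\theta=\lambda(1-3z_0)$, so that $\theta\frac{1+z_0}{1-z_0}<\lambda$. For a constant $c\in(0,1)$, let
$$m'=\big\lfloor c(N/\log N)^{1/(1+\lambda)}\big\rfloor,\qquad K=\binom{m'+\theta}{m'},\qquad T'=2+\lceil6e^\alpha K/z_0\rceil.$$
Since $(m')^{\lambda-\theta}\le e^{3\lambda}$, we have $K=\Theta((m')^\lambda)$, with constants depending only on $\lambda$. Thus $m'T'\le N$ if $c$ is small enough in terms of $\lambda$ and $\alpha$.

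Take the prior (5) with $m'$, $T'$ and $w^\theta$. Lay its $T'$ databases along the user's timeline as consecutive windows of length $m'$. Fill the remaining times with independent uniform values, which does not change the influence.

At the end of each window, release its bit by randomized response with $\gamma=1/(K-1)$. This mechanism is online and event-level $\epsilon$-DP with $\epsilon\le1/(K-1)$, which has the stated order. By (7), $v=0$. For large $Q$, Lemmas 4 and 5 give $\mathrm{Inf}(\mu)\le\lambda$ and $\mathit{TPL}>\alpha$. ∎

### C. Leakage of Laplace Counts

*Proof of Theorem 2.* Put $z_0=1/4$ and $\theta=\lambda/2$, so that $\theta\frac{1+z_0}{1-z_0}<\lambda$. Define $b>0$ by $1-b=\frac{1+\theta/2}{1+\theta}$. Let $w$ choose $B=[m]$ with probability $b$, and follow $w^{\theta/2}$ otherwise. Then $e_1=1/(1+\theta)$, and $e_{u-1}/e_u=1+\theta/(2u)$ for $u\ge2$. So $w$ is $\theta$-regular, and $K\to\infty$ as $m\to\infty$.

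Take $Q$ even and let $A$ be the odd residues. Consider the released value $r_0=2\lfloor m/4\rfloor$. Its likelihood is proportional to $e^{-\epsilon|\sum_i\xi_i-r_0|}$, where $\xi\in\{0,1\}^m$ lists the parities of the users' values. Let $\nu$ be the distribution on $\{0,1\}^m$ proportional to this likelihood, and put $\hat\nu(B)=\mathbb E_\nu(-1)^{\sum_{i\in B}\xi_i}$.

Given that $B$ sums to zero, the parities of a uniform database are uniform subject to having an even sum on $B$. Therefore (6) becomes
$$v_Q=1-K\sum_{B\neq\emptyset}w_B\,\hat\nu(B),$$
which does not depend on $Q$.

For $0<|B|<m$, symmetry and Parseval's identity give
$$m\,\hat\nu(B)^2\le2^m\sum_\xi\nu(\xi)^2\le2^m\max_\xi\nu(\xi)\le2^m\Big/\binom m{r_0}=O(\sqrt m).$$
For $B=[m]$, since $r_0$ is even, dominated convergence as $m\to\infty$ gives
$$\hat\nu([m])=\frac{\sum_l(-1)^le^{-\epsilon|l|}\binom m{r_0+l}}{\sum_le^{-\epsilon|l|}\binom m{r_0+l}}\longrightarrow\tanh^2(\epsilon/2).$$
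So $\sum_{B\ne\emptyset} w_B\hat\nu(B)\ge b\tanh^2(\epsilon/2)-o(1)$, and $v_Q\le0$ for all large $m$.

Finally, $P(\sigma)/P(\sigma')\ge e^{-\epsilon}$. For large even $Q$, Lemmas 4 and 5 give $\mathrm{Inf}(\mu)\le\lambda$ and $\mathit{TPL}\ge\log\frac{T-1}{24K}-\epsilon-1$. ∎

## VII. Related Work

Pufferfish [4] and Bayesian DP [5] define privacy against adversaries who know the correlations. Cao et al. [1] treated continuous release under Markov chains. The factor $1+\Delta_j(e^a-1)$ in our proof of Theorem 3(a) is a special case of their loss function. Lange et al. [9] gave bounds for Gaussian and Markov models, and Jayawardana et al. [10] studied leakage between correlated attributes under local DP.

The Markov Quilt Mechanism of Song et al. [6] and its generalization by Bai et al. [7] split the data into a protected group and a remainder of small worst-case influence. Example 1 has bounded total influence but no such split with bounded cost.

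The closest general results are due to Ghosh and Kleinberg [8]. They bounded the leakage of every DP mechanism under a multiplicative analogue of Dobrushin's condition, which requires influences summing to less than one. They also identified the worst mechanism for positively affiliated binary priors. Our hypothesis uses total variation, allows any finite $\lambda$ and has no sign condition. Theorem 3(b) shows that a size-independent bound for all mechanisms, like theirs, is impossible under it for any $\lambda>0$.

Our methods borrow from work on sampling. Definition 3 follows [11], [12]. Revealing a random entry at a cost of about $1+\lambda/u$ is the pattern of local-to-global arguments [11], [13]. Treating a reweighting as a random pinning comes from field dynamics and localization schemes [14], [15], and Lemma 2 is in the spirit of their trickle-down arguments [16]. Shao and Shi [17] derived stability under small fields from a stronger coupling hypothesis, for Potts models of bounded degree. The planted sums in (5) use the idea of additive secret sharing. To our knowledge, the budget profiles of Section IV, the priors of Section VI and the resulting sharp bounds are new.

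## VIII. Conclusions

We quantified the leakage of DP releases under joint temporal and user-user correlations, using only their total influence. For per-step mechanisms the amplification factor is $\binom{m+\lambda}{m}$, whatever the horizon. For unrestricted mechanisms it is $N^{\lambda/(1+\lambda)}$ up to a logarithmic factor. It remains open whether $\alpha^*=\Phi(K_m,\epsilon)$ holds exactly for all $m$ and $\epsilon$, and whether the exponents improve on a fixed small domain.

## Appendix A. Proof of Lemma 2

**The derivative.** Up to a constant, each factor of an admissible function is $F_t=(1+\gamma_u)^{f_t}$, where $u=|U_t|$, the function $f_t$ is $1$-Lipschitz in Hamming distance, and $\min f_t=0$. In particular $0\le f_t\le u$. The choices of $\sigma,\sigma'$ and $(f_t)$ form a compact set that does not depend on $s$. The ratio in (1) and its $s$-derivative are jointly continuous, so $R(s)$ is Lipschitz on bounded intervals.

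Fix $s>0$ at which $R$ is differentiable, and a minimizer $\sigma,\sigma',(f_t)$ at $s$. Its ratio is at least $R$ everywhere and equals $R$ at $s$, so the two derivatives agree there. Scale $F$ so that $\mathbb E^\sigma F=1$, and put $L(H)=\mathbb E^{\sigma'}H-R\,\mathbb E^\sigma H$. Then $L(F)=0$ and
$$\beta'=-\sum_{t:U_t\neq\emptyset}\frac{\gamma_{|U_t|}'}{1+\gamma_{|U_t|}}\,L(f_tF).$$
Since $\sum_j\Delta_j\le\lambda$, it suffices to prove, for each $t$ with $u=|U_t|$ and $\gamma_u'>0$, that
$$-\frac{\gamma_u'}{1+\gamma_u}L(f_tF)\le G_u\sum_{j\in U_t}\Delta_j. \tag{8}$$

**Pinning one more entry.** Fix $j\in U_t$. Write $A_c(H)=\mathbb E^{\sigma,x_j=c}H$ and $A'_c(H)=\mathbb E^{\sigma',x_j=c}H$. Suppose $H$ is obtained from $F$ by replacing $F_t$ with a $g$-smooth function, where $u=1$ or $g\le\gamma_{u-1}$. Fixing $x_j$ in $H$ gives an admissible function of the remaining free entries. So the definition of $R$ gives
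$$A'_c(H)\ge R\,A_c(H),\qquad A_{c'}(H)\ge\frac R{1+g}A_c(H), \tag{9}$$
whenever the conditional expectations are defined. For the second inequality, first replace $c'$ by $c$ inside $H$ at the cost of a factor $1+g$. Then compare the neighbors $(\sigma,x_j=c)$ and $(\sigma,x_j=c')$.

Apply this to $H=F$. Since $\min_cA_c(F)\le\mathbb E^\sigma F=1$,
$$\max_cA_c(F)\le(1+\gamma_u)/R. \tag{10}$$

**Case $u=1$.** Here $f_t$ is a function of $x_j$ with values in $[0,1]$. Values $c$ with $\mu_j^\sigma(c)=0$ contribute nonnegatively to $L(f_tF)$, and we drop them. By (9) and (10),
$$L(f_tF)\ge R\sum_{c:\,\mu_j^\sigma(c)>0}\big(\mu_j^{\sigma'}(c)-\mu_j^\sigma(c)\big)f_t(c)A_c(F)\ge-(1+\gamma_1)\Delta_j.$$
This is (8). Terms with $\mu_j^{\sigma'}(c)=0$ need no comparison, so positivity was not used.

**Case $u\ge2$.** Put $g=\gamma_{u-1}$, $\tau=(g-\gamma_u)/(1+\gamma_u)>0$ and $H=(1+\tau f_t)F$. The function $1+\tau f_t$ is $\tau$-smooth, and $(1+\tau)(1+\gamma_u)=1+g$. So (9) applies to $H$, and it holds for all values because $\mu$ is positive. Hence
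$$
\begin{aligned}
-\tau L(f_tF)=-L(H)&\le R\sum_c\big(\mu_j^\sigma(c)-\mu_j^{\sigma'}(c)\big)A_c(H)\\
&\le R\,\Delta_j\big(\max_cA_c(H)-\min_cA_c(H)\big)\\
&\le R\,\Delta_j\Big(1-\frac R{1+g}\Big)\max_cA_c(H)\\
&\le\Delta_j\,(g+\beta)\,\frac{1+\tau u}{1+\tau}.
\end{aligned}
$$
The last step uses $H\le(1+\tau u)F$ and (10). Divide by $g-\gamma_u$ and use $\frac{1+\tau u}{1+\tau}=1+(u-1)\frac{g-\gamma_u}{1+g}$. This gives
$$-\frac{L(f_tF)}{1+\gamma_u}\le\Delta_j\left[\frac{g+\beta}{g-\gamma_u}+(u-1)\frac{g+\beta}{1+g}\right].$$
Average over the $u$ entries $j\in U_t$ and multiply by $\gamma_u'$. Since $\frac{g+\beta}{1+g}\le\min\{1,g+\beta\}$, we obtain (8). ∎

## Appendix B. Proof of Lemma 4

**Conditional marginals.** Fix a pinning $\sigma$ with $u_t=|U_t|$ free entries at time $t$. Average $\rho_z(x^t)$ over uniform values of these entries. A set $B$ that meets $U_t$ sums to zero with probability $1/Q$. So the average is
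$$\bar\rho_t(z)=1-ze_{u_t}+zY_t,$$
where $Y_t$ is $Q$ times the total weight of the nonempty, fully pinned sets that sum to zero. Call time $t$ *hit* if $Y_t>0$. In that case $Y_t\ge Q\min_Bw_B$.

Let $\pi_\sigma$ be the density on $[0,z_0]$ proportional to $(z_0-z)\prod_t\bar\rho_t(z)$, and put
$$\zeta_t^\sigma=\mathbb E_{\pi_\sigma}\big[z/\bar\rho_t(z)\big]\le\frac{z_0}{1-z_0}\le1.$$

For $j\in U_t$, the sets $B$ with $B\cap U_t=\{j\}$ have total weight $p_t=e_{u_t-1}-e_{u_t}$. Each of them sums to zero for exactly one value of $x_j$. Let $\nu_j$ be the law of this value when $B$ is drawn from these sets in proportion to $w_B$. It depends only on the pinned values at time $t$. Pinning $x_j=c$ changes $\bar\rho_t(z)$ to $\bar\rho_t(z)+zp_t(Q\nu_j(c)-1)$. Therefore
$$\mu_j^\sigma=(1-p_t\zeta^\sigma_t)\,\mathrm{Unif}+p_t\zeta_t^\sigma\,\nu_j. \tag{11}$$

Let $\sigma,\sigma'$ be neighbors that differ at time $t_0$. By (4), $u_tp_t\le\theta e_{u_t}$. At time $t_0$, both mixtures in (11) give the uniform law weight at least $1-p_{t_0}z_0/(1-z_0)$. At every other time they share $\nu_j$. Hence
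$$\sum_j\Delta_j\le\frac{\theta z_0}{1-z_0}+\theta\sum_{t\ne t_0}e_{u_t}\big|\zeta_t^\sigma-\zeta_t^{\sigma'}\big|. \tag{12}$$

**The limit $Q\to\infty$.** The number of patterns of free counts and hit times is finite and does not depend on $Q$, so we may fix one pattern. At a hit time, $\bar\rho_t(z)/Y_t\to z$ and $\zeta_t\le1/Y_t\to0$, uniformly over the pinned values. If $t_0$ has the same status under both pinnings, the two limiting densities coincide and the sum on the right of (12) tends to $0$.

Otherwise, suppose $t_0$ is hit under $\sigma$ only. Let $n$ be the number of other hit times, and let $J$ be the set of other times that are not hit. The limits of $\pi_\sigma$ and $\pi_{\sigma'}$ are
$$\pi_1(z)\propto z^{n+1}(z_0-z)\prod_{t\in J}(1-ze_{u_t}),\qquad \pi_0(z)\propto z^{n}(1-ze_{u_{t_0}})(z_0-z)\prod_{t\in J}(1-ze_{u_t}).$$
The ratio $\pi_1/\pi_0$ is increasing, so every increasing function has at least as large a mean under $\pi_1$ as under $\pi_0$. The sum on the right of (12) therefore tends to
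$$\mathbb E_{\pi_1}S-\mathbb E_{\pi_0}S,\qquad\text{where}\quad S(z)=\sum_{t\in J}\frac{ze_{u_t}}{1-ze_{u_t}}.$$

**Integration by parts.** Both $z\pi_1(z)$ and $z\pi_0(z)$ vanish at $0$ and at $z_0$. Their derivatives thus integrate to zero, which gives
$$\mathbb E_{\pi_1}\Big[S+\frac z{z_0-z}\Big]=n+2,\qquad \mathbb E_{\pi_0}\Big[S+\frac z{z_0-z}+\frac{ze_{u_{t_0}}}{1-ze_{u_{t_0}}}\Big]=n+1.$$
Subtract these identities. Since $z/(z_0-z)$ is increasing,
$$\mathbb E_{\pi_1}S-\mathbb E_{\pi_0}S\le1+\frac{z_0}{1-z_0}.$$
Substituting into (12),
$$\limsup_{Q\to\infty}\mathrm{Inf}(\mu)\le\theta\Big(1+\frac{2z_0}{1-z_0}\Big)=\theta\,\frac{1+z_0}{1-z_0}.\qquad∎$$
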